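# OPTIMAL ERROR BOUNDS FOR THE DIMENSION OF THE SUPPORT IN THE CONVOLUTION MODEL

Claude

*Autonomous unpublished manuscript*

A sample of size $n$ is drawn from $P*\mu$, where $\mu$ is a known noise distribution in $\mathbb R^m$ and $P$ is an unknown distribution with compact support. Koltchinskii (2000) showed that the entropy dimension of the support can be recovered with exponentially small error probability when it ranges over a finite set. For ordinary smooth noise of order $A>m$, we determine the exponent of the minimax error probability up to a constant factor, for every $n$ and uniformly in the (sufficiently large) constants defining the class of distributions. This gives the optimal exponential rate and the sample complexity. When the dimension ranges over an interval, the minimax risk is of order $1/\log n$, and we find the leading term of its constant. For an arbitrary known noise distribution, the exponential rate persists and the risk over an interval is $O(1/\log\log n)$. The last order cannot be improved for normal noise.

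## 1. Introduction

We study how accurately the dimension of the support of a probability measure $P$ can be recovered from observations with additive noise. Let $\operatorname{cov}(S;u)$ be the least number of closed Euclidean balls of radius $u$ that cover $S\subset\mathbb R^m$. The entropy dimension is

$$\dim(P):=\lim_{u\to0}\frac{\log\operatorname{cov}(\operatorname{supp}(P);u)}{\log(1/u)} .$$

Koltchinskii (2000) considered measures of dimension $d$ whose covering numbers are at most $\Theta u^{-d}$ and whose balls have mass at most $Cu^d$. His Theorem 3.1 gives error probability at most $\Lambda q^n$, $q<1$, when $d$ belongs to a finite set and the noise admits a deconvolution kernel. His Proposition 2.1 excludes rates faster than exponential, but the two exponents are not related to each other. For infinite sets of dimensions, his Theorem 3.3 gives accuracy of order $1/\log n$ under ordinary smooth noise. The accompanying lower bound concerns larger classes, depending on $n$, in which regularity is waived at small scales.

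Later minimax theory mostly addresses other models or other targets. Kim, Rinaldo and Wasserman (2019) obtain superexponential rates for the dimension of a manifold without noise, and list the extension to noise as an open direction. Grillet and Souto (2022) give finite sample guarantees for manifolds, Cholaquidis, Cuevas and Pateiro-López (2024) prove consistency for several notions of dimension, and Seo, Jeong and Kim (2026) find minimax rates for a smoothed local dimension. In the convolution model, Balakrishnan et al. (2012) study homology, while Genovese et al. (2012) and Capitao-Miniconi, Gassiat and Lehéricy (2023) estimate the support itself. We know of no earlier determination of the optimal exponent in Koltchinskii's problem.

Theorem 3.1 below supplies matching upper and lower bounds for this exponent. The optimal procedure first locates the support at the finest scale at which this is possible. It then estimates a quadratic functional of $P$ at a still finer scale, using only the region found in the first step. The interplay of the two scales produces the exponent $\gamma(d)$ in (3.3).

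Section 2 describes the model. Section 3 states the results for ordinary smooth noise, and Section 4 those for arbitrary and for normal noise. Section 5 contains the proofs.

## 2. The model and the noise: preliminaries

We observe $Y_j=X_j+\xi_j$, $j=1,\dots,n$, where all the $X_j\sim P$ and $\xi_j\sim\mu$ are independent and $\mu$ is known. We write $\tilde\nu(t):=\int e^{-2\pi i(t,x)}\nu(dx)$ and $\operatorname{con}(P;u):=\sup_xP(B(x;u))$. The closed $u$-neighborhood of a set $S$ is $S^u$, and "mes" is Lebesgue measure.

For $\mathscr D\subset[0,m]$ and $\Theta,C\ge1$, let $\mathscr P(\mathscr D,\Theta,C)$ consist of the probability measures on $B(0;1)$ such that, for some $d\in\mathscr D$,

$$\operatorname{cov}(\operatorname{supp}(P);u)\le\Theta u^{-d},\qquad \operatorname{con}(P;u)\le Cu^d,\qquad 0<u\le1. \tag{2.1}$$

The product of the two left sides is at least $1$, so (2.1) forces $\dim(P)=d$.

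Koltchinskii counts instead the balls of a minimal covering of $B(0;1)$ that lie close to the support. By minimality, this count is between $\operatorname{cov}(\operatorname{supp}(P);u)$ and a multiple of it depending only on $m$. Our results therefore hold for his classes as well, with different constants.

The minimax error probability and the minimax risk are

$$\alpha_n:=\inf_{\hat d}\sup_{P}\mathbb P\{\hat d\ne\dim(P)\},\qquad R_n:=\inf_{\hat d}\sup_{P}\mathbb E|\hat d-\dim(P)|,$$

where $P$ ranges over $\mathscr P(\mathscr D,\Theta,C)$.

In Section 3 we assume that $\mu$ has a bounded density $g$ and that, for some $A>m$ and $B_0\ge1$,

$$|\tilde\mu(t)|\ge B_0^{-1}(1+|t|)^{-A}. \tag{2.2}$$

Nothing more is needed for the upper bounds. For the lower bounds, put $L:=\lceil2A\rceil+m+1$. We assume that $g$ is positive and continuous, is of class $C^L$ away from the origin, and satisfies

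$$\begin{gathered}|\tilde\mu(t)|\le B_0(1+|t|)^{-A},\qquad g(x+v)\le B_0\,g(x)\quad(|v|\le1),\\ |\nabla^Lg(x)|\le B_0\,g(x)(1\wedge|x|)^{A-m-L}\quad(x\neq0).\end{gathered} \tag{2.3}$$

All these conditions hold when $\tilde\mu(t)=(1+4\pi^2|t|^2)^{-A/2}$ with any $A>m$, which includes the Laplace law on the line. Indeed, $g$ is then proportional to $g_s(x):=|x|^s\mathrm K_s(|x|)$ with $s=(A-m)/2$. The conditions follow from $\nabla g_s(x)=-x\,g_{s-1}(x)$ and the standard asymptotics of the Bessel function $\mathrm K_s$ at $0$ and $\infty$.

## 3. Estimation of the dimension under ordinary smooth noise

For $d\in[0,m]$ and $\varepsilon\in(0,1]$, define

$$V_n(d):=1\wedge\Theta\Big(\frac{\Theta^2}{n}\Big)^{\frac{m-d}{2A+2d-m}},\qquad 
E_n(d,\varepsilon):=\frac{n\,\varepsilon^{2A+d-m}}{\Theta}\ \wedge\ \frac{n^2\varepsilon^{4A+2d-m}}{\Theta^2\,V_n(d)}. \tag{3.1}$$

The proofs show that $V_n(d)$ is the order of the volume of a region to which $n$ observations can confine most of the mass of $P$. Two dimensions $d<d'$ become incompatible under (2.1) at the scale $\varepsilon=(\Theta C)^{-1/(d'-d)}$.

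**THEOREM 3.1.** *Suppose that* (2.2) *and* (2.3) *hold. There exist constants $K_0,K$, depending only on $m$ and $\mu$, with the following property. Let $\mathscr D=\{d_1<\dots<d_p\}\subset[0,m]$ with $p\ge2$, let $\Theta,C\ge K_0$, and put*

$$\varepsilon_i^-:=(K_0\Theta C)^{-1/(d_{i+1}-d_i)},\qquad \varepsilon_i^+:=(\Theta C/K_0)^{-1/(d_{i+1}-d_i)}.$$

*Then, for all $n\ge1$,*

$$\frac18\exp\Big\{-K\min_{i<p}E_n(d_i,\varepsilon_i^+)\Big\}\le\alpha_n\le Kp\exp\Big\{-\frac1K\min_{i<p}E_n(d_i,\varepsilon_i^-)\Big\}. \tag{3.2}$$

The ratio of the two exponents is bounded in terms of $m$, $\mu$ and the least gap $\delta(\mathscr D):=\min_i(d_{i+1}-d_i)$. Thus the dependence on $n$, $\Theta$ and $C$ is sharp. To state the consequences, let

$$\gamma(d):=\frac{(4A+2d-m)(2A+2d-m)}{4A+3d-m}. \tag{3.3}$$

This function is increasing on $[0,m]$. It satisfies $2A+d-m\le\gamma(d)\le2A+d-m/2$, and the second inequality is strict for $d<m$.

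**COROLLARY 3.2.** *Under the conditions of Theorem 3.1, let $\mathscr D=\{d,d'\}$, $d<d'$, and $\varepsilon:=(\Theta C)^{-1/(d'-d)}$. The following hold up to factors depending only on $m$, $\mu$ and $d'-d$.*

(i) *The upper and lower limits of $n^{-1}\log(1/\alpha_n)$ are of order $\Theta^{-1}\varepsilon^{2A+d-m}$.*

(ii) *The least $n$ for which $\alpha_n\le1/10$ is of order*

$$\Theta\,\varepsilon^{-(2A+d-m/2)}\ \wedge\ \Theta^{\frac{6A+4d-m}{4A+3d-m}}\,\varepsilon^{-\gamma(d)}. \tag{3.4}$$

For comparison, the explicit bounds of Koltchinskii (2000, proof of Theorem 3.1 and Remark 7.3) give a value of $\log(1/q)$ of order at most $\Theta^{-2}\varepsilon^{2A+2d'-m}$. This is below the optimal value by a factor of order at least $\Theta\varepsilon^{-(2d'-d)}$.

The constants in Theorem 3.1 do not depend on $\mathscr D$, so the same method applies to a continuum of dimensions.

**THEOREM 3.3.** *Suppose that* (2.2) *and* (2.3) *hold, that $\Theta,C\ge K_0$, and that $\mathscr D=[D_0,D]$ with $0\le D_0<D\le m$. Then*

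$$\frac{\gamma(D)}2\log\frac{\Theta C}{K_0}\le\liminf_{n\to\infty}R_n\log n\le\limsup_{n\to\infty}R_n\log n\le\frac{\gamma(D)}2\log(K_0\Theta C).$$

Here the lower bound holds on the fixed class (2.1), and the ratio of the two bounds tends to $1$ as $\Theta C\to\infty$. The constant in Koltchinskii's upper bound exceeds $6[A(D+1)+(m+1)D]\log(\Theta\vee C)$.

Our estimators use $\Theta$ and $C$, as does the estimator in his Theorem 3.1. We make no claim about their computational cost. The sharp exponent for $A\le m$ is left open.

## 4. The case of arbitrary noise and of normal noise

The upper bounds of this section require nothing of $\mu$. In particular, $\tilde\mu$ may vanish outside a bounded set.

**THEOREM 4.1.** *Let $\mu$ be any Borel probability measure on $\mathbb R^m$. There exist $K_0=K_0(m)$ and $K=K(m,\mu)$ such that the following hold for all $\Theta,C\ge K_0$.*

(i) *If $\mathscr D$ has $p\ge2$ elements and $\varepsilon:=(K_0\Theta C)^{-1/\delta(\mathscr D)}$, then*

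$$\alpha_n\le2p\exp\{-n(\varepsilon/2)^{K/\varepsilon}\}.$$

(ii) *If $\mathscr D=[D_0,D]$ with $0\le D_0<D\le m$, then*

$$\limsup_{n\to\infty}R_n\log\log n\le\tfrac12\log(K_0\Theta C).$$

(iii) *If, in* (ii), *$\mu=N(0;\Sigma)$ with $\Sigma$ nonsingular, then there is $K'=K'(m,D)$ such that, for $\Theta,C\ge K'$,*

$$\liminf_{n\to\infty}R_n\log\log n\ge\frac{D}{2\lceil D\rceil}\log\frac{\Theta C}{K'}.$$

Thus normal noise is least favorable in order among all noise distributions. For integer $D$, this remains true for the leading term of the constant as $\Theta C\to\infty$. For other $D$ a factor $D/\lceil D\rceil$ separates the bounds.

## 5. Proofs of the main results

Unless stated otherwise, $c$, $K$ and the constants implied by $\lesssim$ and $\asymp$ depend only on $m$ and $\mu$. Fix $d\in[0,m]$, $\Theta\ge1$ and $\varepsilon\in(0,1]$ with $\Theta\varepsilon^{-d}\le\varepsilon^{-m}$. For $0<u\le1$, put

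$$N(u):=\Theta u^{-d}\wedge u^{-m},\qquad V(u):=u^mN(u),\qquad\rho(u):=u^{2A-m}/N(u).$$

The function $N$ is nonincreasing, while $V(u)$ and $\rho(u)/u$ are nondecreasing. Let $r_n\in(0,1]$ be the unique solution of $n\rho(r)=N(r)$. Solving this equation gives $V(r_n)=V_n(d)$. Writing $\rho:=\rho(\varepsilon)$, we obtain

$$E_n:=E_n(d,\varepsilon)=n\rho\wedge\frac{(n\rho)^2\varepsilon^m}{V(r_n)}. \tag{5.1}$$

### Upper bounds

Call a probability measure $P$ on $B(0;1)$ *thin* if $\operatorname{cov}(\operatorname{supp}(P);u)\le\Theta u^{-d}$ for all $u\le1$. Call it *spread* if $\operatorname{con}(P;\varepsilon)\le1/(K_0N(\varepsilon))$. We shall use the following immediate consequence of (2.1):

$$\begin{gathered}\text{if }\varepsilon^{-\delta}=K_0\Theta C,\text{ a measure satisfying (2.1) is thin when }\dim(P)\le d\\ \text{and spread when }\dim(P)\ge d+\delta.\end{gathered}\tag{5.2}$$

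For this $\varepsilon$, the requirement $\Theta\varepsilon^{-d}\le\varepsilon^{-m}$ holds whenever $d+\delta\le m$.

Fix a Schwartz probability density $\psi$ with $\tilde\psi$ supported in $B(0;1)$. Let $\zeta$ have density $\psi$ and be independent of $X\sim P$. Put $b:=1+20\,\mathbb E|\zeta|$, and let $f_u$ be the density of $X+u\zeta$. The functional $\int f_\varepsilon^2$ is a smoothed form of the correlation integral of Grassberger and Procaccia (1983).

**LEMMA 5.1.** *There is $c_0=c_0(m)>0$ such that the following hold with $\tau:=c_0/V(\varepsilon)$, provided that $K_0$ exceeds a constant depending on $m$. If $P$ is thin and $P(F)\ge2/3$, then $\int_{F^{b\varepsilon}}f_\varepsilon^2\ge4\tau$. If $P$ is spread, then $\int f_\varepsilon^2\le\tau$.*

**PROOF.** In the first case, the set $(F\cap\operatorname{supp}(P))^{b\varepsilon}$ has Lebesgue measure $\lesssim V(\varepsilon)$. The integral of $f_\varepsilon$ over it is at least $\frac23\cdot\frac{19}{20}$. The Cauchy–Schwarz inequality gives the claim. In the second case, the decay of $\psi$ gives

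$$\int f_\varepsilon^2\le\|f_\varepsilon\|_\infty\lesssim\varepsilon^{-m}\operatorname{con}(P;\varepsilon)\le\frac1{K_0V(\varepsilon)}.\qquad\square$$

We need the inequality of Giné, Latała and Zinn (2000, Theorem 3.3), combined with the decoupling theorem of de la Peña and Montgomery-Smith (1995). Let $\Phi$ be a bounded symmetric kernel with $\mathbb E\Phi(y,Y)=0$ for all $y$. Let $\|\Phi\|_{\rm op}$ be the norm of its integral operator on $L_2$ of the law of $Y$. Then, with a universal $K$ and for all $x>0$,

$$\mathbb P\Big\{\Big|\sum_{i\ne j\le n}\Phi(Y_i,Y_j)\Big|\ge n^2x\Big\}\le K\exp\Big\{-\frac1K\min\Big(\frac{n^2x^2}{\mathbb E\Phi^2},\frac{nx}{\|\Phi\|_{\rm op}},\frac{nx^{2/3}}{(\sup_y\mathbb E\Phi^2(y,Y))^{1/3}},\frac{nx^{1/2}}{\|\Phi\|_\infty^{1/2}}\Big)\Big\}. \tag{5.3}$$

Quadratic $U$-statistics are standard for testing in the convolution model [see Butucea (2007)]. The additional step in the next lemma is the localization.

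**LEMMA 5.2.** *Under* (2.2), *there is a test of "thin" against "spread" whose error probabilities are at most $Ke^{-E_n/K}$.*

**PROOF.** We may assume that $E_n\ge4$, so that $n\ge n\rho\ge4$. Put $r:=r_n\vee\varepsilon$. Define the real kernel $W_u$ by $\tilde W_u(t)=\tilde\psi(ut)/\tilde\mu(t)$. Then $\mathbb EW_u(x-Y)=f_u(x)$. The density of $Y$ is bounded by $\|g\|_\infty$, so Plancherel's theorem gives, for $v\in L_2(\mathbb R^m)$,

$$\|W_u\|_2^2+\sup_x\mathbb EW_u^2(x-Y)\lesssim u^{-2A-m},\qquad\mathbb E\langle W_u(\cdot-Y),v\rangle^2\lesssim u^{-2A}\|v\|_2^2. \tag{5.4}$$

**CLAIM 1.** *From at most $n/2$ observations one can construct a set $G_1$ that always satisfies $\operatorname{mes}(G_1^{b\varepsilon})\lesssim V(r)$. If $P$ is thin, then $P(G_1)\ge2/3$ with probability at least $1-4e^{-n\rho}$.*

Let $\Lambda$ be a large constant. For $k\ge1$, set

$$u_k:=2^k\Lambda r,\qquad\eta_k:=\frac1{20k^2},\qquad b_k:=bk^2 .$$

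By Markov's inequality, $\mathbb P\{|\zeta|>b_k\}\le\eta_k$. Let $k_0\ge0$ be the number of indices with $u_k\le1$. Since $n\rho(r)\ge N(r)$, we have, for $k\le k_0$,

$$n\ge n\rho(u_k)\ge2^k\Lambda\,\big(N(u_k)\vee n\rho\big). \tag{5.5}$$

For each such $k$, reserve a separate subsample of size $\lfloor n/(4k^2)\rfloor\ge n/(8k^2)$. The total size is at most $n/2$. Choose $K_*=K_*(m)$ so that the support of a thin measure meets at most $K_*N(u)$ closed cubes of the grid $u\mathbb Z^m$, for every $u\le1$.

Start with $G_{k_0+1}:=B(0;1)$ and proceed through $k=k_0,\dots,1$. Let $\mathscr F_k$ be the family of unions of at most $K_*N(u_k)$ cubes of the grid $u_k\mathbb Z^m$, each of which meets $G_{k+1}$. For $F\in\mathscr F_k$, let $\hat p_k(F)$ be the average, over the $k$th subsample, of

$$\varphi_F(Y):=\int_{F^{b_ku_k}}W_{u_k}(x-Y)\,dx .$$

Choose a maximizer $F_k$ of $\hat p_k$ and put $G_k:=F_k^{2b_ku_k}$.

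If $k_0\ge1$, then $\operatorname{mes}(G_1^{b\varepsilon})\lesssim V(u_1)\le(2\Lambda)^mV(r)$. If $k_0=0$, the volume bound follows from $V(r)\ge r^m>(2\Lambda)^{-m}$.

Now condition on the steps preceding step $k$. The set $G_{k+1}$ meets $\lesssim k^{2m}N(u_k)$ cubes of side $u_k$. Hence

$$\log\operatorname{card}(\mathscr F_k)\lesssim k^{2m}N(u_k).$$

Also $\operatorname{mes}(F^{b_ku_k})\lesssim k^{2m}V(u_k)$. By (5.4) and $A>m$,

$$\mathbb E\varphi_F^2(Y)\lesssim\frac{k^{2m}}{\rho(u_k)},\qquad\|\varphi_F\|_\infty\lesssim k^mu_k^{-A}N(u_k)^{1/2}\le\frac{k^m}{\rho(u_k)}.$$

These constants do not depend on $\Lambda$. For $\Lambda$ large enough, Bernstein's inequality and (5.5) give

$$\mathbb P\Big\{\max_{F\in\mathscr F_k}|\hat p_k(F)-\mathbb E\varphi_F(Y)|>\eta_k\Big\}\le2\exp\{Kk^{2m}N(u_k)-ck^{-2m-6}n\rho(u_k)\}\le2e^{-kn\rho}.$$

The sum of these probabilities is at most $4e^{-n\rho}$. Suppose that none of the events occurs. We have

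$$P(F)-\eta_k\le\mathbb E\varphi_F(Y)\le P(F^{2b_ku_k})+\eta_k .$$

If $P$ is thin, the union of the cubes that meet $\operatorname{supp}(P)\cap G_{k+1}$ belongs to $\mathscr F_k$. Comparing $F_k$ with this union gives $P(G_k)\ge P(G_{k+1})-4\eta_k$. Since $4\sum_k\eta_k<1/3$, Claim 1 follows.

Condition on $G:=G_1^{b\varepsilon}$. For the remaining $n'\ge n/2$ observations, define

$$Z_j:=\varepsilon^AI_G\,W_\varepsilon(\cdot-Y_j)\in L_2(\mathbb R^m),\qquad\hat U:=\frac1{n'(n'-1)}\sum_{i\ne j}\langle Z_i,Z_j\rangle .$$

Put $f:=\mathbb EZ_j=\varepsilon^AI_Gf_\varepsilon$ and $\tau':=\varepsilon^{2A}\tau=c_0\rho$. The test declares $P$ thin if and only if $\hat U\ge2\tau'$.

Let $\Gamma$ be the covariance operator of $Z_j$. By (5.4),

$$\|\Gamma\|\lesssim1,\qquad\operatorname{tr}\Gamma\lesssim\varepsilon^{-m}V(r),\qquad\|Z_j\|^2\lesssim\varepsilon^{-m}\le1/\rho .$$

Write

$$\hat U-\|f\|^2=\frac2{n'}\sum_j\langle Z_j-f,f\rangle+\hat U_0,$$

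where $\hat U_0$ is the $U$-statistic with kernel $\Phi(Y_i,Y_j):=\langle Z_i-f,Z_j-f\rangle$. By Bernstein's inequality, the linear term exceeds $\|f\|\sqrt{\tau'}/4$ in absolute value with probability at most $2e^{-cn\rho}$. The kernel satisfies

$$\mathbb E\Phi^2=\operatorname{tr}\Gamma^2\lesssim\varepsilon^{-m}V(r),\qquad\|\Phi\|_{\rm op}=\|\Gamma\|\lesssim1,\qquad\sup_y\mathbb E\Phi^2(y,Y)+\|\Phi\|_\infty\lesssim1/\rho .$$

Therefore (5.3) gives

$$\mathbb P\{|\hat U_0|>\tau'/4\}\le K\exp\Big\{-c\Big(n\rho\wedge\frac{(n\rho)^2\varepsilon^m}{V(r)}\Big)\Big\}\le Ke^{-cE_n}.$$

If $r=r_n$, the last step is (5.1). Otherwise it follows from $n\rho\ge N(\varepsilon)=\varepsilon^{-m}V(r)$.

Outside the exceptional events, Lemma 5.1 shows that a spread $P$ has $\|f\|^2\le\tau'$, and so $\hat U\le3\tau'/2$. A thin $P$ has $\|f\|^2\ge4\tau'$, and so $\hat U\ge3\tau'$. $\square$

### Lower bounds

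We first construct measures with prescribed covering numbers. Say that a probability measure $\lambda$ has *profile* $\mathcal N$ if

$$\operatorname{cov}(\operatorname{supp}(\lambda);u)\lesssim\mathcal N(u),\qquad\operatorname{con}(\lambda;u)\lesssim1/\mathcal N(u),\qquad0<u\le1.$$

Suppose that $\mathcal N(1)=1$, that $\mathcal N$ is nonincreasing, and that $u^m\mathcal N(u)$ is nondecreasing. The integers $k_j:=\lfloor m^{-1}\log_2\mathcal N(2^{-j})\rfloor$ then have increments $0$ or $1$. For independent $\epsilon_j$ uniform on $\{0,1\}^m$, consider

$$\sum_{j\ge1}(k_j-k_{j-1})2^{-j}\epsilon_j. \tag{5.6}$$

For $h=2^{-j}$, the $j$th partial sum is uniform on $2^{mk_j}\asymp\mathcal N(h)$ points of $h\mathbb Z^m\cap[0,1)^m$. Denote its law by $\lambda_{\mathcal N,h}$. The remainder of the series lies in $[0,h]^m$, so the law of (5.6) has profile $\mathcal N$.

We shall use a *gluing rule*. Replace each atom $x$ of $\lambda_{\mathcal N,h}$ by the image, under $z\mapsto x+hz$, of a measure of profile $\mathcal N'$ carried by a fixed ball. This measure may depend on $x$. The result has profile $\mathcal N(u)$ for $u\ge h$ and $\mathcal N(h)\mathcal N'(u/h)$ for $u\le h$. Indeed, mass moves by $O(h)$, and a ball of radius $u\le h$ meets only boundedly many of the pieces.

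Next, let $\beta$ be the density of the sum of $L$ independent uniform vectors on $[-1/2,1/2]^m$. It is supported in $B(0;a)$ with $a:=L\sqrt m/2$, and

$$\tilde\beta(t)=\prod_{l=1}^m\Big(\frac{\sin\pi t_l}{\pi t_l}\Big)^L .$$

For a probability measure $\lambda$, put

$$\Pi\lambda:=\beta\cdot\sum_{z\in\mathbb Z^m}\lambda(\cdot-z).$$

The function $\tilde\beta$ vanishes to order $L$ at each nonzero integer point. By Poisson summation, $\Pi\lambda$ is thus a probability measure with the same moments of degree less than $L$ as $\beta$. This is the classical reproduction property of B-splines [Strang and Fix (1973)]. For measures carried by a fixed ball, $\Pi$ preserves profiles, because $\Pi\lambda$ is dominated by boundedly many translates of $\lambda$.

Let $\ell_A$ be the Hilbert space of complex sequences $(c_j)_{j\in\mathbb Z^m\setminus\{0\}}$ with squared norm $\sum|j|^{-2A}|c_j|^2$. It contains all bounded sequences.

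**LEMMA 5.3.** *Assume* (2.3). *Let $0<r\le1$ and $|y_0|\le1/2$. Write $\nu^\circ$ for the image of $\nu$ under $z\mapsto y_0+rz/(2a)$, and put*

$$w(y):=g(y)\Big(1+\frac{1\wedge|y-y_0|}r\Big)^{-m-1}.$$

*There is a linear operator $T:\ell_A\to L_2(dy/w)$ with $\|T\|^2\lesssim r^{2A-m}$ such that, for every probability measure $\lambda$,*

$$g*(\Pi\lambda-\beta)^\circ=T\big((\tilde\lambda(j))_{j\ne0}\big),\qquad|g*(\Pi\lambda-\beta)^\circ|\lesssim w .$$

**PROOF.** Let $\nu$ be a complex measure on $B(0;a)$ that annihilates polynomials of degree less than $L$. Put $\|\nu\|_*^2:=\int|t|^{-2A}|\tilde\nu(t)|^2dt$. We first show that

$$|g*\nu^\circ|\lesssim\|\nu\|_{\rm TV}\,w,\qquad\int|g*\nu^\circ|^2/w\lesssim r^{2A-m}\|\nu\|_*^2. \tag{5.7}$$

On $B(y_0;2r)$ we have $w\gtrsim1$. There the first bound follows from the boundedness of $g$, and the second from Plancherel's theorem and (2.3).

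For $|y-y_0|>2r$, put $s:=1\wedge|y-y_0|\ge r$. On $B(0;2a)$, the derivatives of order $L$ of $z\mapsto g(y-y_0-rz/(2a))$ are bounded by a constant times

$$r^Ls^{A-m-L}g(y)\lesssim r^{A-m}w(y).$$

Subtract from this function its Taylor polynomial of degree $L-1$ at $0$. Multiply the difference by a fixed smooth cutoff that equals $1$ on $B(0;a)$ and is supported in $B(0;2a)$. The resulting function $\varphi$ satisfies $\|\varphi\|_{C^L}\lesssim r^{A-m}w(y)$ and $g*\nu^\circ(y)=\int\varphi\,d\nu$. Since $L\ge A$, a direct bound and Parseval's formula give

$$|g*\nu^\circ(y)|\lesssim r^{A-m}w(y)\,\big(\|\nu\|_{\rm TV}\wedge\|\nu\|_*\big).$$

As $\int w\lesssim r^m$, this proves (5.7).

For a finitely supported sequence $c$, let $\nu_c$ have density $\beta(x)\sum_{j\ne0}c_je^{2\pi i(j,x)}$, and put $Tc:=g*\nu_c^\circ$. The measure $\nu_c$ annihilates polynomials of degree less than $L$, and $\tilde\nu_c(t)=\sum_jc_j\tilde\beta(t-j)$. For $j\ne0$, the formula for $\tilde\beta$ gives

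$$|\tilde\beta(t-j)|\lesssim(1\wedge|t|)^L(1+|t-j|)^{-L},$$

and hence

$$|t|^{-A}|j|^A|\tilde\beta(t-j)|\lesssim(1+|t-j|)^{A-L}.$$

Since $L-A>m$, Schur's test yields $\|\nu_c\|_*\lesssim\|c\|_{\ell_A}$. By (5.7), $T$ extends to $\ell_A$ with the stated norm.

Finally, take the Fejér means of the periodization of $\lambda$. They converge weakly, and their nonzero-frequency coefficients converge to $(\tilde\lambda(j))_{j\ne0}$ in $\ell_A$. This gives the asserted identity. $\square$

Given two priors on $P$, let $O_n:=\int p_1\wedge p_2$, where $p_1,p_2$ are the resulting mixture densities of $(Y_1,\dots,Y_n)$. If the priors live on measures of the class with dimensions $d<d'$, respectively, then

$$\alpha_n\ge O_n/2,\qquad R_n\ge(d'-d)\,O_n/2. \tag{5.8}$$

The next lemma follows the mixture method of minimax testing [Ingster and Suslina (2003)]. Both hypotheses are mixtures here, and the main work is to exploit the cancellation between them.

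**LEMMA 5.4.** *Assume* (2.3). *There is a constant $K_1$ with the following property. Let $0\le d<d'\le m$, $\Theta,C\ge K_1$ and $\varepsilon:=(\Theta C)^{-1/(d'-d)}$. For every $n$ there are priors on $\mathscr P(\{d\},K_1\Theta,K_1C)$ and $\mathscr P(\{d'\},K_1\Theta,K_1C)$ such that*

$$O_n\ge1-(1-e^{-K_1E_n})^{1/2}-e^{-4n}. \tag{5.9}$$

**PROOF.** Let $h$ be the power of $2$ in $(\varepsilon/2,\varepsilon]$. Let $r$ be a power of $2$ with $h\le r\le c_1$, where $c_1$ is a small constant. Such an $r$ exists for $K_1$ large, and it will be chosen at the end. Put

$$J:=r/h,\qquad\phi:=N(r)/N(h),\qquad\kappa:=n\rho(r)/N(r).$$

The priors have three layers. The layer above the scale $r$ is fixed, the layer between $r$ and $h$ is randomized, and only the layer below $h$ depends on the hypothesis.

For the fine layer, apply $\Pi$ to the measures (5.6) with profiles $u^{-d}$ and $u^{-d'}$. Call the results $\nu_1$ and $\nu_2$. Their moments of degree less than $L$ agree, so

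$$|\tilde\nu_1(t)-\tilde\nu_2(t)|\lesssim(1\wedge|t|)^L. \tag{5.10}$$

For the middle layer, let $\sigma:=\lambda_{\mathcal N,1/J}$ with $\mathcal N(u):=N(ru)/N(r)$. Then $\operatorname{con}(\sigma;1/J)\lesssim\phi$. Let $\omega=(M,U)$, where $U$ is uniform on $[0,1]^m$, the entries of the matrix $M-I$ are uniform on $[-1/(2m),1/(2m)]$, and all are independent. Note that $\|M-I\|\le1/2$. For fixed $\omega$, let $\lambda_{i,\omega}$ be the law of $M(X'+X''/J)+U$, where $X'\sim\sigma$ and $X''\sim\nu_i$ are independent. Thus

$$\tilde\lambda_{i,\omega}(j)=\tilde\sigma(M^{\sf T}j)\,\tilde\nu_i(M^{\sf T}j/J)\,e^{-2\pi i(j,U)}. \tag{5.11}$$

For the coarse layer, let $x_1,\dots,x_{\sf N}$ be the atoms of $\lambda_{N,r}$, so that ${\sf N}\asymp N(r)$. Write $\nu^{[l]}$ for the image of $\nu$ under $z\mapsto(x_l+rz)/(2a)$. With independent copies $\omega_l$ of $\omega$, define

$$P_i:=\frac1{\sf N}\sum_{l=1}^{\sf N}(\Pi\lambda_{i,\omega_l})^{[l]},\qquad i=1,2.$$

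These measures are carried by $B(0;1)$. By the gluing rule, every realization of $P_1$ has profile $N$, and $u^{-d}\le N(u)\le\Theta u^{-d}$. Every realization of $P_2$ has profile $N(u)$ for $u\ge h$ and $N(h)(h/u)^{d'}$ for $u\le h$. By the choice of $\varepsilon$, this profile lies between $2^{-m}C^{-1}u^{-d'}$ and $\Theta u^{-d'}$. So the priors live on the required classes.

We now pass to an experiment with independent cells. The density of $P_i*\mu$ is $q_0+\sum_l\theta_{i,l}$, where

$$q_0:=\frac1{\sf N}\sum_lg*\beta^{[l]}\ge\frac g{B_0},\qquad\theta_{i,l}:=\frac1{\sf N}\,g*(\Pi\lambda_{i,\omega_l}-\beta)^{[l]}.$$

Let $w_l$ be the weight of Lemma 5.3 with center $x_l/(2a)$, multiplied by a small constant. The centers are $r/(2a)$-separated and number at most $r^{-m}$. Hence the constant can be chosen so that $\sum_lw_l\le q_0$. Since ${\sf N}\gtrsim\Theta\wedge r^{-m}$, Lemma 5.3 gives, for $c_1$ small and $K_1$ large,

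$$|\theta_{i,l}|\le w_l/2,\qquad n\int\theta_{i,l}^2/w_l\lesssim\kappa. \tag{5.12}$$

Moreover, $\int\theta_{i,l}=0$, and averaging over $U$ shows that $\mathbb E\theta_{i,l}=0$.

A sample of Poisson size with mean $8n$ is the superposition of Poisson processes with intensities $8n(w_l+\theta_{i,l})$, $l\le{\sf N}$, and $8n(q_0-\sum_lw_l)$. Reveal these processes separately, which can only make testing easier. They are independent under each prior, and the last one is uninformative.

Let $\mathcal A$ be the Hellinger affinity of the two resulting laws, that is, the integral of the geometric mean of their densities. It is the product of the affinities of the cells. By Le Cam's inequality, the overlap of the two laws is at least $1-(1-\mathcal A^2)^{1/2}$. The overlap decreases with the sample size, and the Poisson size is less than $n$ with probability at most $e^{-4n}$. Thus (5.9) will follow once we show that, for a suitable choice of the priors,

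$$\log(1/\mathcal A)\lesssim E_n. \tag{5.13}$$

**CLAIM 2.** *If $\kappa\le1$, the squared Hellinger distance between the two mixture laws of one cell satisfies $H^2\lesssim\kappa^2\phi^2J^{m-4A}$.*

Drop the index $l$, and let $\mathbb E$ denote expectation over $\omega$. As reference intensity we use $8nw_0$, where $w_0$ is the geometric mean

$$w_0:=\exp\mathbb E\log(w+\theta_1).$$

By (5.12) and the inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$w/2\le w_0\le w,\qquad w-w_0\le\mathbb E\theta_1^2/w,\qquad n\int(w-w_0)\lesssim\kappa .$$

Work in the complex Hilbert space $\mathcal H:=L_2(8n\,dy/w_0)$. Put $v_0:=w-w_0$ and $v_i:=v_0+\theta_i$. Since $0\le v_0\le w_0$, we have $\|v_0\|^2\lesssim\kappa$. By Lemma 5.3, $\theta_i=T_0((\tilde\lambda_{i,\omega}(j))_{j\ne0})$ for an operator $T_0:\ell_A\to\mathcal H$ with $\|T_0\|^2\lesssim\kappa$.

The likelihood ratio of the intensity $8n(w_0+v)$ with respect to $8nw_0$ is

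$$\mathcal L(v)=e^{-8n\int v}\prod_y\big(1+v(y)/w_0(y)\big),$$

where the product runs over the points of the process. Under the reference law, $\mathbb E_0\mathcal L(v)\mathcal L(v')=e^{\langle v,v'\rangle}$ for real $v,v'$. Put $\mathcal L_i:=\mathbb E\mathcal L(v_i)$. Jensen's inequality and the choice of $w_0$ give the pointwise bound $\mathcal L_1\ge e^{-8n\int v_0}\gtrsim1$. Consequently,

$$H^2\le\mathbb E_0\frac{(\mathcal L_1-\mathcal L_2)^2}{\mathcal L_1}\lesssim\mathbb E_0(\mathcal L_1-\mathcal L_2)^2=\sum_{k\ge2}\frac1{k!}\big\|\mathbb Ev_1^{\otimes k}-\mathbb Ev_2^{\otimes k}\big\|^2. \tag{5.14}$$

The term $k=1$ vanishes because $\mathbb Ev_1=\mathbb Ev_2$.

To bound the other terms, we first show that, for all $u>0$ and all $M$,

$$\sum_{|j|\le u}|\tilde\sigma(M^{\sf T}j)|^2+\int_{|t|\le u}|\tilde\sigma(t)|^2dt\lesssim\phi\,(u\vee J)^m. \tag{5.15}$$

It suffices to take $u\ge J$. Poisson summation and the bound on $\operatorname{con}(\sigma;1/J)$ give

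$$\sum_je^{-\pi|j|^2/u^2}|\tilde\sigma(M^{\sf T}j)|^2=u^m\iint\sum_{z\in\mathbb Z^m}e^{-\pi u^2|M(x-x')-z|^2}\sigma(dx)\,\sigma(dx')\lesssim u^m\phi .$$

The integral in (5.15) is treated in the same way, with $M=I$ and only the term $z=0$.

Put $\Delta_j:=\tilde\sigma(M^{\sf T}j)\,(\tilde\nu_1-\tilde\nu_2)(M^{\sf T}j/J)$. For $j\ne0$, the vector $M^{\sf T}j$ lies in $B(0;2|j|)$ and has density $\lesssim|j|^{-m}$. Hence (5.10) and (5.15) imply

$$\mathbb E|\Delta_j|^2\lesssim\phi\,(1\wedge|j|/J)^{2L-m}. \tag{5.16}$$

By telescoping, $\mathbb Ev_1^{\otimes k}-\mathbb Ev_2^{\otimes k}$ is a sum of $k$ terms. Up to the order of the factors, each has the form $\mathbb E[(v_1-v_2)\otimes Z]$, where $Z$ is a tensor product of $k-1$ factors equal to $v_1$ or $v_2$. Define

$$Z^{(j)}:=\int_{[0,1]^m}e^{-2\pi i(j,U)}Z\,dU,$$

a function of $M$. By (5.11), the term in question is the image under $T_0\otimes I$ of the sequence $(\mathbb E\,\Delta_jZ^{(j)})_{j\ne0}$. The Cauchy–Schwarz inequality therefore gives

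$$\big\|\mathbb E[(v_1-v_2)\otimes Z]\big\|^2\lesssim\kappa\sum_{j\ne0}|j|^{-2A}\,\mathbb E|\Delta_j|^2\;\mathbb E\|Z^{(j)}\|^2. \tag{5.17}$$

Fix $u\ge1$. Let $v_i'$ be obtained from $v_i$ by deleting the coefficients $\tilde\lambda_{i,\omega}(j)$ with $|j|\ge u/k$. Both $v_i$ and $v_i'$ have squared norm $\lesssim\kappa$. Summing (5.15) over dyadic shells, we get

$$\|v_i-v_i'\|^2\lesssim\kappa\phi\,(k/u)^{2A}(u\vee J)^m .$$

Let $Z'$ be the tensor product of the truncated factors. It is a trigonometric polynomial in $U$ whose frequencies have length less than $u$. By Parseval's identity and another telescoping sum,

$$\sum_{|j|\ge u}\|Z^{(j)}\|^2\le\sup_U\|Z-Z'\|^2\le k^{2A+2}(K\kappa)^{k-1}\phi\,u^{-2A}(u\vee J)^m .$$

Apply this bound and (5.16) to the shells $u\le|j|<2u$, $u=1,2,4,\dots$. The right side of (5.17) is at most

$$k^{2A+2}(K\kappa)^k\phi^2\sum_uu^{-4A}(1\wedge u/J)^{2L-m}(u\vee J)^m\lesssim k^{2A+2}(K\kappa)^k\phi^2J^{m-4A},$$

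because $2L-m>4A>m$. Substitution in (5.14) and summation over $k\ge2$ prove Claim 2.

It remains to deduce (5.13). First take $r=h$ and fix all the $\omega_l$ at one value. Poisson processes with intensities $a_1,a_2$ have affinity $\exp\{-\frac12\int(\sqrt{a_1}-\sqrt{a_2})^2\}$. So (5.12) gives

$$\log(1/\mathcal A)\lesssim{\sf N}\kappa\lesssim n\rho. \tag{5.18}$$

Next, let $r$ be the power of $2$ in $(c_1r_n/2,c_1r_n]$. If $r<h$, then $r_n\lesssim\varepsilon$. This implies $n\rho\gtrsim N(\varepsilon)$ and $V(r_n)\lesssim\varepsilon^mN(\varepsilon)$. By (5.1), $E_n\gtrsim n\rho$, and (5.18) already proves (5.13).

If $r\ge h$, use the random priors with this $r$. Then $\kappa\le r/r_n\le c_1$, so Claim 2 gives $H^2\le1$ for $c_1$ small. Since $\mathcal A=(1-H^2/2)^{\sf N}$,

$$\log(1/\mathcal A)\lesssim N(r)\kappa^2\phi^2J^{m-4A}=\frac{(n\rho(h))^2h^m}{V(r)}\lesssim\frac{(n\rho)^2\varepsilon^m}{V(r_n)} .$$

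The better of the two constructions satisfies (5.13). $\square$

### Completion of the proofs

**PROOF OF THEOREM 3.1.** For each $i<p$, run the test of Lemma 5.2 with $(d,\varepsilon)=(d_i,\varepsilon_i^-)$. Let $\hat d$ be the least $d_i$ whose test declares $P$ thin, and let $\hat d=d_p$ if there is none. The upper bound follows from (5.2) and the union bound.

For the lower bound, take $K_0\ge K_1^2$. Apply Lemma 5.4 to the pair $d_i,d_{i+1}$, with $\Theta/\sqrt{K_0}$ and $C/\sqrt{K_0}$ in place of $\Theta$ and $C$. Then $\varepsilon=\varepsilon_i^+$, and the priors live on $\mathscr P(\mathscr D,\Theta,C)$. Let $E_n'$ be the quantity (3.1) computed with $\Theta/\sqrt{K_0}$. We have $E_n'\lesssim E_n(d_i,\varepsilon_i^+)$ and $K_1E_n'\le K_1n\sqrt{K_0}/\Theta\le n$. By (5.9),

$$O_n\ge\tfrac12e^{-K_1E_n'}-e^{-4n}\ge\tfrac14e^{-K_1E_n'}.$$

Now apply (5.8) and choose the best $i$. $\square$

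**PROOF OF COROLLARY 3.2.** For large $n$ the minimum in (5.1) equals $n\rho$, which gives (i).

For (ii), regard $n\ge1$ as a real variable. The ratio $E_n/n$ is nondecreasing, so by (3.2) it suffices to solve $E_n=1$. At $n=1/\rho$ we have $r_n\ge\varepsilon$, and the second term in (5.1) is at most $1$. Hence $E_n=1$ exactly when this second term equals $1$. Solving that equation gives (3.4). $\square$

**PROOF OF THEOREM 3.3.** In this proof the constants may also depend on $\Theta$ and $C$. By (3.1), uniformly in $d$,

$$E_n(d,\varepsilon)\asymp n\varepsilon^{2A+d-m}\wedge\big(n\varepsilon^{\gamma(d)}\big)^{2+\frac{m-d}{2A+2d-m}}. \tag{5.19}$$

Fix a small $\eta>0$. For the upper bound, put $\varepsilon:=n^{-1/(\gamma(D)+\eta)}$ and $\delta:=\log(K_0\Theta C)/\log(1/\varepsilon)$. Run the test of Lemma 5.2 at each point $d=D_0+k\eta\delta$, $k=0,1,\dots$, with $d\le D-\delta$. There are $O(\log n)$ tests. By (5.19), the values $E_n(d,\varepsilon)$ all exceed a fixed positive power of $n$ for large $n$. So the probability that some test errs is $o(1/n)$.

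Let $d^*$ be the least grid point at which $P$ is declared thin, and let $d^*=D-\delta$ if there is none. If no test errs, (5.2) shows that

$$d^*-\eta\delta\le\dim(P)\le d^*+\delta .$$

Thus the estimator $d^*+\delta/2$ has risk at most $(1/2+\eta)\delta+o(1/n)$. Letting $\eta\to0$ gives the upper bound.

For the lower bound, put $\varepsilon:=n^{-1/(\gamma(D)-\eta)}$ and $\delta:=\log(\Theta C/K_0)/\log(1/\varepsilon)$. Apply Lemma 5.4 to the pair $D-\delta,D$, with $\Theta/\sqrt{K_0}$ and $C/\sqrt{K_0}$. By (5.19) and the continuity of $\gamma$, the exponent in (5.9) tends to $0$. Hence $O_n\to1$, and (5.8) gives $R_n\ge(1/2-o(1))\delta$. Again let $\eta\to0$. $\square$

**PROOF OF THEOREM 4.1.** For (i) and (ii) we extrapolate $\tilde P$ from a neighborhood of the origin, as Meister (2007) does in density deconvolution. Choose $t_0\in(0,1]$ such that $|\tilde\mu|\ge1/2$ on $B(0;t_0)$. Let $P$ be thin and $P'$ be spread. Put $F:=\tilde P-\tilde P'$ and $F_0:=\sup_{|t|\le t_0}|F(t)|$.

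By Lemma 5.1, the corresponding densities $f_\varepsilon$ are at $L_2$ distance at least $\sqrt\tau\ge\sqrt{c_0}$. Plancherel's theorem then gives a point $t$ with $|t|\le1/\varepsilon$ and $|F(t)|\gtrsim\varepsilon^{m/2}$. Along the ray through $t$, the $k$th derivative of $F$ is bounded by $2(2\pi)^k$. Interpolate $F$ at the points of this ray at distances $lt_0/k$, $l=1,\dots,k$, from the origin. Lagrange's formula gives

$$|F(t)|\le F_0\sum_{l=1}^k\frac{(k/(t_0\varepsilon))^{k-1}}{(l-1)!\,(k-l)!}+\frac{4(2\pi/\varepsilon)^k}{k!}\le F_0\Big(\frac{2e}{t_0\varepsilon}\Big)^k+4\Big(\frac{2\pi e}{k\varepsilon}\Big)^k .$$

For $k=\lceil K/\varepsilon\rceil$ with $K$ large, the last term is at most $|F(t)|/2$. Therefore $F_0\ge(\varepsilon/2)^{K/\varepsilon}$ with a larger $K$. Since $F$ is $4\pi$-Lipschitz, a further increase of $K$ yields

$$\|\tilde P\tilde\mu-\tilde P'\tilde\mu\|_{L_2(B(0;t_0))}\ge\Delta:=(\varepsilon/2)^{K/\varepsilon}.$$

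Declare the distribution thin if the empirical Fourier transform of the sample is at distance less than $\Delta/2$, in this norm, from $\{\tilde P\tilde\mu:P\text{ thin}\}$. By Pinelis (1994, Theorem 3.5), an average of $n$ independent centered Hilbert space vectors of norm at most $a_0$ has norm at least $x$ with probability at most $2e^{-nx^2/(2a_0^2)}$. So the error probabilities of this test are at most $2e^{-cn\Delta^2}$.

Combining these tests as in the proof of Theorem 3.1 gives (i). Combining them as in the proof of Theorem 3.3, with $\varepsilon:=(\log n)^{-1+\eta}$, gives (ii).

To prove (iii), we construct two measures with many common moments. The construction is a rounding argument in the spirit of Beck and Fiala (1981). Constants may now depend on $D$, and those in the construction do not depend on $\mu$. Put

$$\ell:=\lceil D\rceil,\quad k:=\lceil\log n\rceil,\quad s:=(k+1)^\ell,\quad\Theta_0:=\Theta/\sqrt{K'},\quad C_0:=C/\sqrt{K'} .$$

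Define $\varepsilon$ and $\delta$ by $\varepsilon^{-D}=C_0s$ and $\varepsilon^{-\delta}=\Theta_0C_0$. For large $n$ we have $d:=D-\delta\ge D/2$. Let

$$N_1(u):=\Theta_0u^{-d}\wedge u^{-\ell},\qquad N_2(u):=N_1(u)\vee C_0^{-1}u^{-D},\qquad a_j:=\frac{N_2(2^{-j})}{N_1(2^{-j})}.$$

Then $N_1(\varepsilon)=s$. The sequence $a_j$ is nondecreasing and equals $1$ as long as $2^{-j}\ge\varepsilon$.

Let $P_2$ be the measure (5.6) in $\mathbb R^\ell$ with profile $N_2$. We work on the space of the digits $\epsilon_j$ that occur in (5.6) with nonzero coefficient. The cylinders of level $j$ have equal probabilities and correspond to distinct dyadic cubes of side $2^{-j}$. Their number lies between $2^{-\ell}N_2(2^{-j})$ and $N_2(2^{-j})$.

We define probability densities $\pi_j$ on this space. Put $\pi_j:=1$ while $2^{-j}\ge\varepsilon$. For each later $j$, consider the functions that

- are constant on cylinders of level $j$, take values in $[0,a_j]$, and vanish wherever $\pi_{j-1}$ does;
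- have the same integral as $\pi_{j-1}$ over each cylinder of level $j-1$;
- give the same moments of (5.6) of degree at most $k$ as $\pi_{j-1}$ does.

They form a compact polytope containing $\pi_{j-1}$. Let $\pi_j$ be an extreme point, and let $s_j$ be the number of cylinders of level $j$ on which it is positive.

There are at most $s_{j-1}+s$ equality constraints on the free values. So $\pi_j$ lies strictly between $0$ and $a_j$ on at most that many cylinders. Since its integral is $1$, it equals $a_j$ on at most $N_1(2^{-j})$ cylinders. Hence $s_j\le s_{j-1}+2N_1(2^{-j})$. Below the scale $\varepsilon$ we have $N_1(u)=\Theta_0u^{-d}$ with $d\ge D/2$, and summing a geometric series gives $s_j\lesssim N_1(2^{-j})$.

Under $\pi_j$, each cylinder of level $j$ has mass $\lesssim1/N_1(2^{-j})$, and later steps do not change this mass. The laws of (5.6) under $\pi_j$ therefore converge weakly to a measure $P_1$ with profile $N_1$. It has the same moments of degree at most $k$ as $P_2$.

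Embed both measures in $\mathbb R^m$ and scale them by $m^{-1/2}$. For $K'$ large they belong to $\mathscr P(\mathscr D,\Theta,C)$ for all large $n$, with dimensions $D-\delta$ and $D$. Let $g$ be the density of $\mu$ and $q_i:=g*P_i$. The usual moment comparison for normal mixtures [see, e.g., Wu and Yang (2020)] gives

$$\|q_1-q_2\|_1^2\le\int\frac{(q_1-q_2)^2}g=\iint e^{(\Sigma^{-1}x,x')}(P_1-P_2)(dx)(P_1-P_2)(dx')\le4\sum_{j>k}\frac{\|\Sigma^{-1}\|^j}{j!}=o(n^{-2}).$$

Thus $O_n\to1$. Since $\delta\sim(D/\ell)\log(\Theta C/K')/\log\log n$, part (iii) follows from (5.8). $\square$

## REFERENCES

BALAKRISHNAN, S., RINALDO, A., SHEEHY, D., SINGH, A. and WASSERMAN, L. (2012). Minimax rates for homology inference. *Proc. AISTATS*. arXiv:1112.5627.

BECK, J. and FIALA, T. (1981). "Integer-making" theorems. *Discrete Appl. Math.* **3** 1–8.

BUTUCEA, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. *Ann. Statist.* **35** 1907–1930.

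CAPITAO-MINICONI, J., GASSIAT, E. and LEHÉRICY, L. (2023). Support and distribution inference from noisy data. arXiv:2304.09452.

CHOLAQUIDIS, A., CUEVAS, A. and PATEIRO-LÓPEZ, B. (2024). On consistent estimation of dimension values. arXiv:2412.13898.

DE LA PEÑA, V. H. and MONTGOMERY-SMITH, S. J. (1995). Decoupling inequalities for the tail probabilities of multivariate $U$-statistics. *Ann. Probab.* **23** 806–816.

GENOVESE, C. R., PERONE-PACIFICO, M., VERDINELLI, I. and WASSERMAN, L. (2012). Manifold estimation and singular deconvolution under Hausdorff loss. *Ann. Statist.* **40** 941–963.

GINÉ, E., LATAŁA, R. and ZINN, J. (2000). Exponential and moment inequalities for $U$-statistics. In *High Dimensional Probability II* 13–38. Birkhäuser, Boston.

GRASSBERGER, P. and PROCACCIA, I. (1983). Measuring the strangeness of strange attractors. *Physica D* **9** 189–208.

GRILLET, L. and SOUTO, J. (2022). Effective estimation of the dimensions of a manifold from random samples. arXiv:2209.01839.

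INGSTER, YU. I. and SUSLINA, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

KIM, J., RINALDO, A. and WASSERMAN, L. (2019). Minimax rates for estimating the dimension of a manifold. *J. Comput. Geom.* **10** 42–95.

KOLTCHINSKII, V. I. (2000). Empirical geometry of multivariate data: a deconvolution approach. *Ann. Statist.* **28** 591–629.

MEISTER, A. (2007). Deconvolving compactly supported densities. *Math. Methods Statist.* **16** 63–76.

PINELIS, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22** 1679–1706.

SEO, J., JEONG, W. and KIM, J. (2026). Minimax rate for diffusion-guided local intrinsic dimension estimation based on Fokker–Planck equation. arXiv:2609.04822.

STRANG, G. and FIX, G. (1973). A Fourier analysis of the finite element variational method. In *Constructive Aspects of Functional Analysis* 793–840. Cremonese, Rome.

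WU, Y. and YANG, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48** 1981–2007.
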